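# HOW LITTLE PERTURBATION THEORY DOES THE WHITENED GAP NEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the gap law for a covariance Σ whitened by a reference that has absorbed part of a rank-one anomaly. This law, together with its finite-sample form, is the main result of *When is residual EOF1 certifiable?* (Anonymous, 2026). The original proof bounds the error of the whole whitened matrix through an integral for the inverse square root, then applies the theorems of Weyl and Davis–Kahan. We give a shorter proof that never estimates this matrix error. The law comes from two matrix–vector products, the empirical gap from subtracting two fractions, and the angle from a difference of squares and one projected eigenvector equation. All conclusions hold with the original constants and probability. The argument also gives a smaller error radius, which is attained for the leading eigenvalue.

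## 1 Introduction

A direction extracted against a reference covariance is useful only if its eigen-gap can be distinguished from sampling error. Anonymous (2026), called *the source* below, makes this precise in two steps. Its Theorem 3.1 computes the whitened gap as the reference becomes contaminated. Its Theorem 3.3 transfers the gap and the leading direction to finite samples. We treat this pair as the main theorem, including the extra clauses in the source's App. A.7.

The simplification rests on one observation: the analysis and reference covariances agree on the hyperplane orthogonal to the anomaly. This fixes all population eigenvalues but one and bounds the second empirical eigenvalue. Moreover, their difference has a one-dimensional range, so a single projection removes the signal from the empirical eigenvector equation. Table 1 compares the two proofs.

**Table 1: Ingredients of each proof.** Both start from the same covariance concentration event.

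| Claim | Source | This paper |
|---|---|---|
| Gap law | Sherman–Morrison formula, then whitening | Multiply $C^{-1}v$ by both covariances |
| Error of the whitened matrix | Matrix integral, resolvent identity, scalar integral, three-term expansion | Not needed |
| Empirical gap | That error bound and Weyl's theorem | Subtract two fractions; intersect a plane with $v^\perp$ |
| Empirical angle | That error bound and the Davis–Kahan theorem | A difference of squares and one projection |

**Related work.** The source contains the only earlier proof we know; it uses the Davis–Kahan variant of Yu et al. (2015). Each device used here has a classical precedent.

- Variational perturbation bounds for definite matrix pairs go back at least to Stewart (1979). Our eigenvalue estimate is of the Weyl type developed by Nakatsukasa (2010) and Li et al. (2011), and we do not claim it as new.
- The square-root inequality (9) is due to van Hemmen & Ando (1980); see also Schmitt (1992). Checking it on an eigenvector of the difference is a known trick.
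- Projecting an eigenvector equation is the idea behind Davis & Kahan (1970). Treating a near-identity factor separately from the gap follows relative perturbation theory (Eisenstat & Ipsen, 1995; Li, 1998).

None of these results is assumed in our proofs.

**Research gap.** One could shorten the source by quoting the square-root inequality in place of its integral. The three-term expansion, Weyl and Davis–Kahan would all remain. Angle theorems for matrix pairs, such as that of Miodragović et al. (2024), do not apply directly either. They measure angles in one fixed inner product, whereas here the two vectors are whitened by different matrices.

**Our contributions.** **(1)** We prove the gap law and its finite-sample form without invoking any matrix perturbation theorem (§3, Apps. A.1–A.3). **(2)** The proof replaces the factor $\|\Sigma\|/\mu$ in the error radius by the leading whitened eigenvalue, which can be arbitrarily smaller (Thm. 3.2). **(3)** The same projection proves the source's quiet-reference theorem (§4). Theorems 3.1, 3.3 and 4.1 keep their numbers from the source.

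## 2 Problem formulation: two covariances and their ratio

Norms are Euclidean or operator norms, and eigenvalues are listed in decreasing order. Square roots are symmetric positive definite. Angles are taken between lines.

**Contaminated reference.** Fix $n\ge2$, an $n\times n$ matrix $C\succ0$, a unit vector $v$, and numbers $\beta>0$ and $\varepsilon\in[0,1)$. Set

$$\Sigma=C+\beta vv^\top,\qquad B=C+\varepsilon\beta vv^\top,\qquad Q=v^\top C^{-1}v. \tag{1}$$

Given symmetric estimates $\hat\Sigma$ of $\Sigma$ and $\hat C\succ0$ of $B$, define

$$M=B^{-1/2}\Sigma B^{-1/2},\qquad \hat M=\hat C^{-1/2}\hat\Sigma\hat C^{-1/2}.$$

Let $u$ and $\hat u$ be any unit leading eigenvectors of $M$ and $\hat M$. The two gaps and the empirical excess are

$$\delta=\lambda_1(M)-\max(1,\lambda_2(M)),\qquad \hat\delta=\lambda_1(\hat M)-\max(1,\lambda_2(\hat M)),\qquad g=\lambda_1(\hat M)-1.$$

By definition $\hat\delta\le g$, with equality if $\lambda_2(\hat M)\le1$. The source writes $C_\varepsilon,v_\star,u_\star,\delta_\star$ for our $B,v,u,\delta$.

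**Variance ratios.** For $x\ne0$, put

$$f(x)=\frac{x^\top\Sigma x}{x^\top Bx},\qquad \hat f(x)=\frac{x^\top\hat\Sigma x}{x^\top\hat Cx}.$$

These are the Rayleigh quotients of $M$ at $B^{1/2}x$ and of $\hat M$ at $\hat C^{1/2}x$. Their maxima are therefore $\lambda_1(M)$ and $\lambda_1(\hat M)$. The signal-to-noise direction $u_{\rm snr}$ is the maximiser of $f$.

**Gap guard.** The guard with threshold $\tau$ *passes* if $\hat\delta\ge\tau$ and *rejects* otherwise. When it rejects, the source's Algorithm 1 returns no direction by construction: it reports no detectable residual if its spike test fails, and abstains if that test passes.

## 3 Gap erasure and finite-sample control

We state the population law first, then a deterministic estimate, then its consequence under sampling.

**Theorem 3.1 (Gap law).** *In model (1), the eigenvalues of $M$ are $\lambda$, once, and $1$, with multiplicity $n-1$, where*

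$$\lambda=\frac{1+\beta Q}{1+\varepsilon\beta Q},\qquad \delta=\lambda-1=\frac{(1-\varepsilon)\beta Q}{1+\varepsilon\beta Q}. \tag{2}$$

*Moreover $u\propto B^{-1/2}v$, and $u_{\rm snr}\propto B^{-1}v\propto C^{-1}v$ does not depend on $\varepsilon$. The gap decreases strictly from $\beta Q$ to the limit $0$ as $\varepsilon\uparrow1$. It equals $\tau\in(0,\beta Q)$ at $\varepsilon=(\beta Q-\tau)/(\beta Q(1+\tau))$. At the endpoint $\varepsilon=1$ we have $M=I$, which singles out no direction.*

**Deterministic control.** Suppose that

$$\|\hat\Sigma-\Sigma\|\le\eta,\qquad \|\hat C-B\|\le\eta. \tag{3}$$

**Theorem 3.2 (Gap and angle from covariance errors).** *Assume (1), (3) and $B\succeq\mu I$ with $\mu>\eta$. Put*

$$r=\frac{\eta}{\mu-\eta},\qquad \rho=r(2+\delta).$$

*Then $\hat C\succ0$ and*

$$|g-\delta|\le\rho,\qquad |\hat\delta-\delta|\le2\rho,\qquad \sin\angle(\hat u,u)\le\frac{2\rho}{\delta}. \tag{4}$$

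**Sampling.** Probability enters only through the event (3).

**Assumption 3.1 (Sub-Gaussian samples).** The matrices $\hat\Sigma$ and $\hat C$ are empirical second moments of two independent i.i.d. samples. These have sizes $T$ and $T_c$, mean zero, and covariances $\Sigma$ and $B$. An observation $X$ with covariance $A$ satisfies $\|x^\top X\|_{\psi_2}\le K(x^\top Ax)^{1/2}$ for all $x$.

For $t\ge1$, the source's radii are

$$\eta=\max\{e(\Sigma,T),e(B,T_c)\},\qquad \eta_M=\frac{2\eta}{\mu}\Big(1+\frac{\|\Sigma\|}{\mu}\Big), \tag{5}$$

where

$$e(A,N)=c_1K^2\|A\|\Big(\sqrt{\tfrac{n+t}{N}}+\tfrac{n+t}{N}\Big).$$

Here $c_1$ is any absolute constant for which (3) has probability at least $1-2e^{-t}$. Its existence is a textbook fact, whose proof we recall in App. A.5.

**Theorem 3.3 (Finite-sample gap control).** *Assume (1), Assumption 3.1, $B\succeq\mu I$ and $\eta\le\mu/4$. With probability at least $1-2e^{-t}$, the following hold together.*

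1. *$|\hat\delta-\delta|\le2\eta_M$ and $\sin\angle(\hat u,u)\le2\eta_M/\delta$.*
2. *If $\delta\ge4\eta_M$, then $\hat\delta\ge\delta/2$, so every guard with $\tau\le\delta/2$ passes.*
3. *A guard passes if $\delta\ge\tau+2\eta_M$ and rejects if $\delta<\tau-2\eta_M$.*

*Conversely, let $\varepsilon$ vary under these hypotheses with $\mu,T,T_c,t$ fixed, and let $\tau>\bar\eta_M:=\sup_{\varepsilon<1}\eta_M(\varepsilon)$. For each $\varepsilon<1$ close enough to $1$, we have $\hat\delta\le g<\tau$ with probability at least $1-2e^{-t}$.*

*Remark 3.1 (The smaller radius).* Under the source's hypotheses, $\rho\le\frac23\eta_M$, and the ratio $\rho/\eta_M$ can be arbitrarily small. Take $C=\mathrm{diag}(1,L)$ with $L\ge2$, $v=e_1$, $\beta=\mu=1$ and $\varepsilon=0$. For the same covariance error $\eta\le1/4$, we get $\rho\le4\eta$ but $\eta_M=2(1+L)\eta$.

The first bound in (4) is attained. For $\varepsilon=0$, $C=\mu I$, $\hat C=C-\eta I$ and $\hat\Sigma=\Sigma+\eta I$,

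$$g-\delta=\frac{\beta+2\eta}{\mu-\eta}-\frac\beta\mu=\rho.$$

## 4 Quiet references allow direct recovery

When $\varepsilon=0$, the source estimates $v$ from $\hat R$, the matrix obtained by setting the negative eigenvalues of $\hat\Sigma-\hat C$ to zero. No whitening occurs, and the projection alone controls the angle.

**Theorem 4.1 (Quiet residual spike).** *Assume (1) with $\varepsilon=0$, Assumption 3.1 and $\beta>4\eta$. With probability at least $1-2e^{-t}$, we have $\big|\|\hat R\|-\beta\big|\le2\eta$, and every unit leading eigenvector $\hat v$ of $\hat R$ satisfies $\sin\angle(\hat v,v)\le4\eta/\beta$.*

## 5 Conclusion and Future Work

The gap theorem concerns two eigenvalues and one direction, and estimating these directly is easier than estimating the whole whitened matrix. We do not reprove the source's auxiliary bound on $\|\hat M-M\|$ for general covariance pairs, because the theorem does not require it. Since Theorem 3.2 is deterministic, it also applies with data-dependent radii or dependent samples whenever (3) is available. We have not determined the best constants in the last two bounds of (4).

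## AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A Detailed Proofs

**Proof map.** Apps. A.1–A.3 prove the main theorem, using no linear algebra beyond the spectral theorem. App. A.4 treats the quiet reference. App. A.5 recalls the concentration bound on which the source also relies.

### A.1 Gap law (Thm. 3.1)

*Proof.* By (1),

$$\Sigma\,C^{-1}v=(1+\beta Q)v,\qquad B\,C^{-1}v=(1+\varepsilon\beta Q)v,\qquad \Sigma x=Bx\ \text{ for }x\perp v. \tag{6}$$

An equation $\Sigma x=\ell Bx$ with $x\neq0$ says that $B^{1/2}x$ is an eigenvector of $M$ with eigenvalue $\ell$. So (6) gives the whole spectrum: $\lambda>1$ from $x=C^{-1}v$, and $1$ from the hyperplane $v^\perp$.

Hence $u_{\rm snr}\propto C^{-1}v$. The second identity shows that this vector is proportional to $B^{-1}v$, so $u\propto B^{-1/2}v$. Monotonicity, the limit and the solution of $\lambda=1+\tau$ are read from (2). If $\varepsilon=1$, then $B=\Sigma$ and $M=I$. □

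### A.2 Deterministic gap and angle (Thm. 3.2)

*Proof.* Put $m=\mu-\eta>0$. Then $B\succeq mI$, $\hat C\succeq mI$ and $r=\eta/m$.

**The gap.** Theorem 3.1 gives $1\le f\le1+\delta$. Subtracting the two ratios,

$$|\hat f(x)-f(x)|=\frac{\big|x^\top(\hat\Sigma-\Sigma)x-f(x)\,x^\top(\hat C-B)x\big|}{x^\top\hat Cx}\le r\,(1+f(x))\le\rho. \tag{7}$$

Taking maxima gives $|g-\delta|\le\rho$.

Next, take the plane spanned by the top two eigenvectors of $\hat M$. On its image under $\hat C^{-1/2}$ we have $\hat f\ge\lambda_2(\hat M)$. This image contains a nonzero $x\perp v$, where $f(x)=1$, so (7) gives $\lambda_2(\hat M)\le1+\rho$. Thus $g-\rho\le\hat\delta\le g$, and $|\hat\delta-\delta|\le2\rho$.

**The angle.** By (1) and (3),

$$\hat\Sigma-\hat C=(1-\varepsilon)\beta vv^\top+E,\qquad \|E\|\le2\eta. \tag{8}$$

Write $S=B^{1/2}$, $\hat S=\hat C^{1/2}$ and $D=\hat S-S$. Choose a unit $y$ with $Dy=\pm\|D\|y$. A difference of squares gives

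$$\eta\ge\big|\|\hat Sy\|^2-\|Sy\|^2\big|=\big|\langle Dy,(\hat S+S)y\rangle\big|=\|D\|\;y^\top(\hat S+S)y\ge2\sqrt m\,\|D\|. \tag{9}$$

Both $S^{-1}$ and $\hat S^{-1}$ have norm at most $m^{-1/2}$. Therefore $\|S^{-1}D\|\le r$ and $\|S^{-1}E\hat S^{-1}\|\le2r$.

The eigenvector equation for $\hat u$ is $g\hat u=\hat S^{-1}(\hat\Sigma-\hat C)\hat S^{-1}\hat u$. Multiply it by $S^{-1}\hat S=I+S^{-1}D$ and insert (8). For some scalar $\kappa$,

$$g\hat u+gS^{-1}D\hat u=\kappa\,S^{-1}v+S^{-1}E\hat S^{-1}\hat u.$$

Since $S^{-1}v\propto u$, orthogonal projection onto $u^\perp$ removes the term containing $\kappa$. The projection of $\hat u$ has length $s=\sin\angle(\hat u,u)$, so

$$|g|\,(s-r)\le2r.$$

If $s\le r$, then $\delta s\le\rho$ already. Otherwise $0<s-r\le1$, and $\delta\le|g|+\rho$ gives

$$\delta s=\delta r+\delta(s-r)\le\delta r+2r+\rho=2\rho.\qquad\square$$

### A.3 Finite-sample gap control (Thm. 3.3)

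*Proof.* Work on the event (3). We have $r\le4\eta/(3\mu)$ and $1+\delta=\max f\le\|\Sigma\|/\mu$, so $\rho\le\frac23\eta_M$. Theorem 3.2 now gives item 1. Items 2 and 3 follow from $|\hat\delta-\delta|\le2\eta_M$.

For the converse, (2) gives $\delta<\tau-\bar\eta_M$ for all $\varepsilon$ close enough to $1$. For each such $\varepsilon$, on the event (3),

$$\hat\delta\le g\le\delta+\rho\le\delta+\bar\eta_M<\tau.\qquad\square$$

### A.4 Quiet residual spike (Thm. 4.1)

*Proof.* On the event (3), identity (8) holds with $\varepsilon=0$. Put $\ell=\lambda_1(\hat\Sigma-\hat C)$. Maximising the quadratic form in (8) over unit vectors gives $|\ell-\beta|\le2\eta$, so $\ell>\beta/2>0$. Removing negative eigenvalues therefore preserves the leading eigenspace, and $\|\hat R\|=\ell$.

Project $\ell\hat v=\beta(v^\top\hat v)v+E\hat v$ onto $v^\perp$. This gives $\sin\angle(\hat v,v)\le2\eta/\ell\le4\eta/\beta$. □

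### A.5 The concentration event

This is the standard net argument, included for completeness; we claim no simplification of it. We use the norms $\|Y\|_{\psi_\alpha}=\sup_{p\ge1}p^{-1/\alpha}(\mathbb E|Y|^p)^{1/p}$. Other usual conventions change only $c_1$. We quote two facts from Vershynin (2012).

- **Nets** (Lemmas 5.2 and 5.4). There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|H\|\le2\max_{x\in\mathcal N}|x^\top Hx|$ for every symmetric $H$.
- **Scalar Bernstein inequality** (Corollary 5.17). There is an absolute $c>0$ such that independent centred variables with $\|Y_i\|_{\psi_1}\le L$ satisfy, for all $a\ge0$,

$$\Pr\Big\{\Big|\frac1N\sum_{i=1}^NY_i\Big|>La\Big\}\le2e^{-cN\min(a^2,a)}.$$

*Proof that $c_1$ exists.* Consider either sample, with size $N$, covariance $A$ and empirical second moment $\hat A$. For unit $x$, the variables $Y_i=(x^\top X_i)^2-x^\top Ax$ are independent and centred. The definitions of the norms give $\|Y_i\|_{\psi_1}\le L:=4K^2\|A\|$.

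Set $h=(n+t)/N$, $c'=\max(1,3/c)$ and $a=c'(\sqrt h+h)$. Then $cN\min(a^2,a)\ge3(n+t)$, and a union bound over $\mathcal N$ gives

$$\Pr\{\|\hat A-A\|>2La\}\le2\cdot9^ne^{-3(n+t)}\le e^{-t}.$$

With $c_1=8c'$ we have $2La=e(A,N)$. Adding the failure probabilities of the two samples shows that (3) holds with probability at least $1-2e^{-t}$. □
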